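\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bbm,cite,enumitem}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{prop}{\bf Proposition}
\newtheorem{rem}{\bf Remark}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\circ$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\caN}{\mathcal N}
\newcommand{\caW}{\mathcal W}
\newcommand{\caV}{\mathcal V}
\newcommand{\caF}{\mathcal F}
\newcommand{\Lmv}{L_{\sf mv}}
\newcommand{\Lor}{L_{\sf oracle}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{Computational Limits of Crowdsourced Labeling\\ for the Worker-Task Specialization Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many queries an efficient algorithm needs to label $m$ binary tasks under the $d$-type specialization model. An answer is correct with probability $p$ when the hidden types of the worker and the task agree, and with probability $q<p$ otherwise. Known algorithms approach an oracle that sees the types only when $m$ is very large. We trace this to a computational cost: about $d^3/(p-q)^4$ queries must be spent on finding the specialists. A new multi-scale assignment attains this cost in polynomial time, improving on $d^3/(p-q)^6$. We prove a matching lower bound for low-degree polynomial estimators under every fixed assignment. Assuming the planted clique conjecture, we also prove that no adaptive polynomial-time algorithm with $d^{3-\epsilon}$ queries beats sequential majority voting, if a vanishing fraction of the workers and tasks have no type. Exhaustive search avoids this cost and can save a factor of nearly $d$ in queries.
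\end{abstract}

\section{Introduction}
In crowdsourced labeling, a requester pays workers of unknown reliability for noisy answers and infers the true labels from them. The basic question is how few queries per task suffice for a given accuracy.

Under the single-coin Dawid-Skene model~\cite{ds}, each worker has one reliability for all tasks. For that model, Karger, Oh and Shah~\cite{kos} showed that an efficient algorithm attains the optimal order of the budget.

The $d$-type specialization model lets expertise depend on the task. It was introduced by Shah and Yu~\cite{sy} and extended by Kim and Chung~\cite{kc} to informative non-specialists. In its simplest form, majority voting needs about $d^2$ queries per task, whereas an oracle that knows the types needs about $d$. The algorithms of \cite{sy,kc,klc} approach the oracle by first clustering the workers. Clustering takes many queries, and these works assume enough tasks to make that cost negligible. This leaves open whether the cost is necessary, and hence when specialists can be exploited at all.

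In this work, we identify the cost and show that it is computational. We give a polynomial-time algorithm that finds the specialists with about $d^3/(p-q)^4$ queries. Exhaustive search needs only about $d^2/(p-q)^4$. We then prove two lower bounds for efficient algorithms. The first is unconditional and matches our algorithm in $d$, $m$, $p$ and $q$. It covers low-degree polynomial estimators under any fixed assignment. The second rests on the planted clique conjecture and covers all polynomial-time algorithms, including those that choose each query after seeing the previous answers.

\section{Problem Formulation}
There are $m$ tasks and an unlimited supply of workers. The labels $a_i\in\{-1,1\}$, the task types $t_i\in[d]$ and the worker types $w_j\in[d]$ are independent, uniform and hidden, with $d\ge2$. A query $(i,j)$ can be made once. It returns an answer $M_{ij}\in\{-1,1\}$ that equals $a_i$ with probability $p$ if $t_i=w_j$ and with probability $q$ otherwise, where $1/2\le q<p\le1$. Answers are independent given the labels and types. With
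\[
u=2q-1,\qquad \theta=2(p-q),
\]
the conditional mean of $M_{ij}$ is $a_i(u+\theta\ind(t_i=w_j))$.

We also allow \emph{typeless} tasks and workers. Each independently has type $0$ with probability $\eta\in[0,1/2]$, and each type in $[d]$ with probability $\pi=(1-\eta)/d$. Every answer involving type $0$ is correct with probability $q$. The model of~\cite{kc} is the case $\eta=0$. Only Theorem~\ref{thm:pc} needs $\eta>0$.

An algorithm knows $d,m,p,q,\eta$. It is \emph{non-adaptive} if its set of queries, the assignment, is fixed in advance. Let $\caN_i$ be the set of workers asked about task $i$. The algorithm uses $L$ queries per task if always $\sum_i|\caN_i|\le mL$. Its error is
\[
P_e=\frac1m\sum_{i=1}^m\pr(\hat a_i\ne a_i).
\]

\section{Performance Baselines}
\subsection{Majority Voting and the Oracle}
For $\eta=0$, majority voting and oracle weighted majority voting reach error $\alpha_c$ with $2\ln(1/\alpha_c)$ times
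\[
\Lmv=\frac1{(u+\theta/d)^2},\qquad
\Lor=\frac d{(u+\theta)^2+(d-1)u^2}
\]
queries per task, respectively~\cite{kc}. For $\eta\le1/2$, Hoeffding's inequality shows that majority voting has error at most $\alpha_c+\eta$ with $\lceil8\Lmv\ln(1/\alpha_c)\rceil$ queries per task. Since $1/\Lor=1/\Lmv+\theta^2(d-1)/d^2$,
\begin{equation}\label{eq:compare}
\Lor\le\min\{\Lmv,d/\theta^2\}\le2\Lor.
\end{equation}

We will use a standard converse. An answer of mean $ax$ carries at most $x^2$ nats about a uniform sign $a$. Suppose $a$ is observed through conditionally independent answers with means $ax_j$, possibly with sequential stopping. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:info}
\E\big[\E[a\mid\text{answers}]^2\big]\le2\,\E\textstyle\sum_jx_j^2.
\end{equation}

\subsection{Clustering-Based Algorithms}
By~\eqref{eq:compare}, majority voting is order-wise as good as the oracle unless $u\le\theta/\sqrt d$. In that range, and ignoring logarithms, the algorithm of~\cite{sy} and Algorithm~1 of~\cite{kc} give $d^2/\theta^4$ common tasks to $n\approx d/\theta^2$ workers and compare the workers in pairs. This costs $d^3/\theta^6$ queries, and the guarantees are stated for $m\ge cn^3$. Kim, Lee and Chung~\cite{klc} treat general reliability matrices and prove information-theoretic lower bounds. Those bounds hold even when the types are known, so they do not measure the cost of learning the types.

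\subsection{Computational Lower Bounds}
Polynomials of logarithmic degree are a standard proxy for polynomial-time estimation~\cite{sw}. Low-degree lower bounds are known for fully observed block models and biclustering~\cite{lg,egv}, and for planted coloring~\cite{kvwx}. In crowdsourcing, however, the algorithm also chooses which entries to observe.

The closest results concern detecting one planted clique or dense subgraph on a $1/d$ fraction of the vertices. A degree test does so with about $d^3/\theta^2$ queries~\cite{mac,hmp}. For cliques, $d^{3-o(1)}$ queries are necessary for non-adaptive low-degree tests~\cite{mvw} and, under the planted clique conjecture, for non-adaptive rectangular query patterns~\cite{mac}. These results do not address labeling, adaptive queries or the exponent of $\theta$. Planted clique has also been invoked for the different problem of clustering by pairwise crowd queries~\cite{ms}.

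\begin{rem}[Our contributions]
Our results identify the number of queries per task for efficient labeling as
\begin{equation}\label{eq:Lstar}
L^*=\min\Big\{\Lmv,\ \max\Big\{\Lor,\ \frac{d^3}{\theta^4m}\Big\}\Big\}.
\end{equation}
Theorem~\ref{thm:alg} attains $L^*$ up to logarithmic factors, and Theorems~\ref{thm:ld} and~\ref{thm:pc} are the converses. With unlimited computation, about $\Lor$ queries per task suffice once $m$ exceeds about $d/\theta^2$ (Proposition~\ref{prop:scan}). For $q=1/2$, there is thus a statistical-computational gap throughout $d/\theta^2\ll m\ll d^2/\theta^2$. It approaches a factor $d$ at the lower end of this range.
\end{rem}

\section{Main Results}
\subsection{A Polynomial-Time Algorithm}
Comparing two tasks requires $d^2/\theta^4$ common workers. Comparing a task with $s$ tasks already known to share a type requires $s$ times fewer. We therefore repeatedly double the number of tasks and halve the number of workers.

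Fix $\alpha_c\in(0,1/2]$. Let $\lambda=\ln\frac{2d}{\theta\alpha_c}$ and $b=\lceil C_0\lambda\rceil$, where $C_0$ is a large absolute constant. Let $s_*$ be the smallest power of two with $s_*\ge\theta^{-2}$, and let $l=bs_*$. For $s=1,2,4,\dots,s_*$, put
\[
r_s=4dbs,\qquad n_s=\Big\lceil\frac{bd^2}{\theta^4s}\Big\rceil.
\]

\noindent\textbf{Algorithm 1 (for $m\ge4dl$)}: For each $s$, a new set $\caW_s$ of $n_s$ workers answers tasks $1,\dots,r_s$. A further set $\caW$ of $4dl$ workers answers all tasks.
\begin{itemize}[leftmargin=*]
\item\textit{Stage 1 (Finding the Specialists):}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Keep a task $i\le r_{s_*}$ if its average answer from $\caW_{s_*}$ has absolute value at least $u+\theta\pi/2$. Let $\tilde a_i$ be the sign of this average, and let $Y_{ij}=\tilde a_iM_{ij}-u-\theta\pi$.
\item Say that a kept task $i$ \emph{fits} a set $T\not\ni i$ of $s$ kept tasks if
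\begin{equation}\label{eq:fit}
\frac1{n_s}\sum_{j\in\caW_s}Y_{ij}\cdot\frac1s\sum_{i'\in T}Y_{i'j}\ge\theta^2\Big(\frac\pi2-\pi^2\Big).
\end{equation}
Cluster the kept tasks in $[r_1]$ by joining $i$ and $i'$ when $i$ fits $\{i'\}$. For $s=2,4,\dots,s_*$, add each kept task in $[r_s]\setminus[r_{s/2}]$ to the cluster whose first $s$ tasks it fits.
\item For each cluster $z$, let $\caV_z$ consist of the first $l$ workers $j\in\caW$ whose average of $\tilde a_iM_{ij}$ over the first $l$ tasks of the cluster is at least $u+\theta/2$.
\end{enumerate}
\item\textit{Stage 2 (Type Matching and Voting, as in~\cite{sy}):} For each task, average the answers within each group $\caV_z$. Output the sign of the average with the largest absolute value.
\end{itemize}
If a step cannot be carried out, output arbitrary labels.

\begin{thm}\label{thm:alg}
\textit{For all $d,m,p,q$ and $\eta\le1/2$, either majority voting or Algorithm 1 achieves $P_e\le\alpha_c+\eta$ with $O(\lambda^3L^*)$ queries per task. Both are non-adaptive and run in time polynomial in the number of queries.}
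\end{thm}

\begin{pf}
We list events, defined through the true labels and types, on which a given task of nonzero type is labeled correctly. Each fails with probability at most $2e^{-cb}$ for an absolute constant $c>0$.

Since $\pi\ge1/(2d)$, the Chernoff bound gives each type at least $bs$ tasks in $[r_s]$ and at least $l$ workers in $\caW$.

Given the task types and labels, the answer vectors of different workers are independent. In step (a), $a_iM_{ij}$ has mean $u+\theta\pi\ind(t_i\ne0)$, and $n_{s_*}\ge bd^2/(2\theta^2)$. By Hoeffding's inequality, each average deviates by less than $\theta\pi/2$. Then exactly the tasks of nonzero type are kept, and $\tilde a_i=a_i$.

For step (b), define $Y_{ij}$ using the true label. Given also $w_j$, these variables are independent across tasks, with $|Y_{ij}|\le2$ and mean $\theta(\ind(w_j=t_i)-\pi)$. If all of $T$ has type $z$, each summand in~\eqref{eq:fit} therefore has mean
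\[
\theta^2\big(\pi\ind(t_i=z)-\pi^2\big).
\]
The inner average has conditional mean at most $\theta\le\sqrt{2/s}$ in absolute value. It differs from this mean by an average of $s$ independent, bounded, centered variables. Each summand thus has sub-Gaussian norm $O(1/\sqrt s)$. A deviation of $\theta^2\pi/2$ in~\eqref{eq:fit} has probability at most
\[
2\exp(-c'n_ss\theta^4\pi^2)\le2e^{-cb}.
\]
Apply this to all pairs when $s=1$, and with $T$ the first $s$ tasks of each type when $s>1$. By induction on $s$, the clusters are exactly the types.

In step (c), each average deviates by less than $\theta/2$ from its mean given the types, since $l\theta^2\ge b$. The groups then consist of the first $l$ workers of each type.

In Stage 2, each group average likewise deviates by less than $\theta/4$. All the means have the form $a_ix$ with $x\ge0$, so an average of the wrong sign has absolute value below $\theta/4$. A group with at least half its members of type $t_i$ has an average of the right sign and absolute value above $\theta/4$. Hence $\hat a_i=a_i$.

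There are $O(\lambda d^2l^2)$ events, so a union bound gives $P_e\le\alpha_c+\eta$ for large $C_0$.

There are $O(\lambda)$ scales, each costing $r_sn_s\le8b^2d^3/\theta^4$ queries. Algorithm 1 therefore uses
\[
O\Big(\frac{\lambda d}{\theta^2}+\frac{\lambda^3d^3}{\theta^4m}\Big)
\]
queries per task. By~\eqref{eq:compare}, the smaller of this and $O(\lambda\Lmv)$ is $O(\lambda^3L^*)$. If $m<4dl$, then $d^3/(\theta^4m)\ge d^2/(8b\theta^2)\ge\Lmv/(8b)$, and majority voting uses $O(\lambda^2L^*)$ queries per task.
\end{pf}

\subsection{When Computation is Unlimited}
A standard scan over submatrices shows that the term $d^3/(\theta^4m)$ in~\eqref{eq:Lstar} is not information-theoretic.

\smallskip
\noindent\textbf{Algorithm 2 (for $m\ge2n$, where $n=\lceil1.05\,l/\pi\rceil$)}: A set of $n$ workers answers all tasks.
\begin{itemize}[leftmargin=*]
\item\textit{Stage 1 (Exhaustive Search):} Call a set $J$ of $l$ workers \emph{dense} if some set $I\subset[n]$ of $l$ tasks satisfies
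\[
\sum_{i\in I}\Big|\sum_{j\in J}M_{ij}\Big|\ge(u+0.95\theta)l^2.
\]
Choose a maximal family of dense sets whose pairwise intersections have size at most $l/2$.
\item\textit{Stage 2:} Label the tasks outside $[n]$ as in Algorithm 1, using this family as the groups. To label the tasks in $[n]$, repeat both stages with $I\subset[2n]\setminus[n]$.
\end{itemize}

\begin{prop}\label{prop:scan}
\textit{There is an absolute constant $C$ such that, if $m\ge C\lambda d/\theta^2$, either majority voting or Algorithm 2 achieves $P_e\le\alpha_c+\eta$ with $O(\lambda\Lor)$ queries per task.}
\end{prop}

\begin{pf}
Except with probability $O(de^{-cl})$, each type has between $l$ and $1.1l$ workers and at least $l$ tasks in $[n]$. By Hoeffding's inequality, except with probability $2(2n^2)^le^{-\theta^2l^2/800}$, every sum $\sum_{i\in I}\pm\sum_{j\in J}M_{ij}$ is within $0.05\theta l^2$ of its conditional mean. For large $C_0$, these probabilities total at most $\alpha_c/2$.

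On these events, any $l$ workers of one nonzero type form a dense set. Conversely, if $I$ witnesses that $J$ is dense, then at least $0.9l^2$ pairs in $I\times J$ have matching types. So $J$ has at least $0.9l$ members of one nonzero type. Two dense sets with the same dominant type share at least $0.7l$ workers, so the family has at most $d$ groups. By maximality, any $l$ workers of type $z\in[d]$ meet some group in more than $l/2$ workers.

Given the types, the family is independent of the answers to tasks outside $[n]$. The analysis of Stage 2 in Theorem~\ref{thm:alg} thus applies, with failure probability at most $2de^{-cb}\le\alpha_c/2$. The second pass is identical. Finally, $n=O(\lambda d/\theta^2)$, and~\eqref{eq:compare} gives the query bound.
\end{pf}

\subsection{Lower Bound for Every Fixed Assignment}
\begin{thm}\label{thm:ld}
\textit{Fix $\epsilon\in(0,1)$ and $p_0<1$, and let $d\ge d_0(\epsilon,p_0)$, $p\le p_0$ and $\eta=0$. Consider any non-adaptive assignment with $L\le d^{-\epsilon}L^*$ queries per task. For all but a $d^{-\epsilon/2}$ fraction of the tasks $i$, every polynomial $g$ in the answers of degree at most $D=\lfloor(\ln d)^{2-\epsilon}\rfloor$ satisfies
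\begin{equation}\label{eq:corr}
\E[a_ig]^2\le d^{-\epsilon/4}\,\E[g^2].
\end{equation}}
\end{thm}

\begin{rem}
By~\eqref{eq:corr}, $\E[(g-a_i)^2]\ge1-d^{-\epsilon/4}$, so $g$ is asymptotically no better than the constant $0$. The bound is uniform in $m$, $q$ and $\theta$. The factor $\theta^{-4}$ exceeds the $\theta^{-2}$ that suffices to detect one dense subgraph. It arises because all types have the same average accuracy, which cancels every subgraph with a leaf in the expansion below.

Step 1 adapts the conditioning on high-degree vertices in~\cite{mvw}. Step 2 is the cumulant bound of~\cite{sw}, proved in the dual form of~\cite{sohn}. The embedding count in Step 4 is in the spirit of~\cite{alon}.
\end{rem}

\begin{pf}
All but a $d^{-\epsilon/2}$ fraction of the tasks have $|\caN_i|\le d^{\epsilon/2}L$. Fix such a task $i$. If $L\le d^{-\epsilon}\Lor$, reveal all types. Then~\eqref{eq:info} gives~\eqref{eq:corr} with the factor $2|\caN_i|/\Lor\le2d^{-\epsilon/2}$. Otherwise, by~\eqref{eq:Lstar},
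\begin{equation}\label{eq:budget}
|\caN_i|\le d^{-\epsilon/2}\Lmv,\qquad mL\le B:=d^{3-\epsilon}/\theta^4.
\end{equation}

\textit{Step 1: Revealing the types of heavy vertices.} View the assignment as a bipartite graph. Call a vertex \emph{heavy} if its degree exceeds $\Delta=d^{2-\epsilon/2}/\theta^4$. There are at most $2d^{1-\epsilon/2}$ heavy vertices. Task $i$ is not heavy, since $\Lmv\le d^2/\theta^2$.

Reveal the type of each heavy vertex, and the type of every vertex that shares a type with a heavy vertex. Also reveal all labels except $a_i$. Call this information $\caF$. The type of $i$ is revealed with probability at most $2d^{-\epsilon/2}$. In Steps 2--4 we condition on an $\caF$ for which it is not.

The unrevealed types are independent and uniform on a set of $d'\ge d/2$ types. For an edge $e=(i',j)$, put $\xi_e=\ind(t_{i'}=w_j)-1/d'$ if both ends are unrevealed, and $\xi_e=0$ otherwise. The mean of $M_e$ given all labels and types is
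\[
\mu_e=a_{i'}(c_e+\theta\xi_e),
\]
where $c_e$ is determined by $\caF$. For edges at $i$, we have $0\le c_e\le u+\theta/d'\le2/\sqrt{\Lmv}$.

\textit{Step 2: A cumulant bound.} For an edge set $F$, write $\mu^F=\prod_{e\in F}\mu_e$, and likewise for other variables. Let $\kappa_F$ be the joint cumulant of $a_i$ and $(\mu_e)_{e\in F}$. Then $\kappa_\emptyset=0$, and the moment-cumulant formula gives
\[
\E[a_iM^F]=\E[a_i\mu^F]=\sum_{F'\subseteq F}\kappa_{F'}\,\E[\mu^{F\setminus F'}].
\]
Let $Z_e=(M_e-\mu_e)/(1-\mu_e^2)$ and $\Psi=\sum_{|F|\le D}\kappa_FZ^F$. Given all labels and types, $Z_e$ has mean $0$ and $Z_eM_e$ has mean $1$. Hence $\E[\Psi M^F]=\E[a_iM^F]$ whenever $|F|\le D$. Since $g$ may be taken multilinear,
\[
\E[a_ig]^2=\E[\Psi g]^2\le\E[\Psi^2]\,\E[g^2].
\]
The variables $Z^F$ are orthogonal. With $c_0=1/(4p_0(1-p_0))$,
\begin{equation}\label{eq:cum}
\E[\Psi^2]\le\sum_{1\le|F|\le D}c_0^{|F|}\kappa_F^2.
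\end{equation}

\textit{Step 3: The contributing subgraphs.} Expand $\kappa_F$ by multilinearity. On edges away from $i$, the constants $a_{i'}c_e$ drop out. Each remaining term selects $a_ic_e$ on a set $A\subseteq F$ of edges at $i$, and the part containing $\xi_e$ on $H=F\setminus A$. The term vanishes in each of the following cases.
\begin{itemize}[leftmargin=*]
\item $H$ touches a heavy vertex, since then some $\xi_e$ is zero.
\item $H$ has a component not containing $i$, since the variables of that component are independent of all the others.
\item $H$ has a vertex of degree one. Its type enters only one $\xi_e$, and averaging over that type annihilates every moment containing $\xi_e$.
\end{itemize}
So $H$ is either empty, or connected with minimum degree at least two and no heavy vertex. Let $v(H)$ be its number of vertices, with $v(\emptyset)=1$.

For $H'\subseteq H$, let $\rk H'$ be the number of edges in a spanning forest of $H'$. All edges of $H'$ join equal types with probability $(d')^{-\rk H'}$. Expanding the product gives
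\[
|\E\,\xi^{H'}|\le\sum_{H''\subseteq H'}(d')^{-\rk H''-|H'\setminus H''|}\le\frac{2^{|H'|}}{(d')^{\rk H'}}.
\]
A cumulant of $k$ variables is a sum over set partitions of products of moments, and its coefficients total at most $k^k$ in absolute value. Rank is subadditive, and $a_i$ is independent of the types. The term indexed by $(A,H)$ therefore has absolute value at most
\[
(D+1)^{2|F|}\big(2/\sqrt{\Lmv}\big)^{|A|}(2\theta)^{|H|}(d')^{1-v(H)}.
\]
There are at most $2^{|F|}$ terms. Put $K=32c_0(D+1)^4$. Using the Cauchy-Schwarz inequality, $d'\ge d/2$ and $v(H)-1\le|H|$ in~\eqref{eq:cum}, we obtain
\begin{equation}\label{eq:psi}
\E[\Psi^2]\le(1+K/\Lmv)^{|\caN_i|}(1+W)-1.
\end{equation}
Here $W=\sum_H(K\theta^2)^{|H|}d^{\,2-2v(H)}$, summed over the nonempty $H$ described above with at most $D$ edges.

\textit{Step 4: Counting.} Fix the isomorphism type of $H$, with $v$ vertices, $h$ edges and a maximum matching of size $\nu$. Since $H$ contains an even cycle, $\nu\ge2$. To embed $H$, first embed the matching and then each unmatched vertex, which has a matched neighbor. There are thus at most $(2B)^\nu\Delta^{v-2\nu}$ copies without heavy vertices.

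By K\H{o}nig's theorem, $H$ has an independent set of size $v-\nu$. Each of its vertices has degree at least two, so $h\ge2(v-\nu)$. Consequently $\theta^{2h}\le(\theta^4)^\nu(\theta^4)^{v-2\nu}$, and the copies contribute to $W$ at most
\begin{align*}
K^hd^{\,2-2v}(2B\theta^4)^\nu(\Delta\theta^4)^{v-2\nu}
&=K^h2^\nu d^{\,2-\nu-\epsilon v/2}\\
&\le(2K)^hd^{-\epsilon v/2}.
\end{align*}
There are at most $v^{2h}\le D^{2h}$ isomorphism types with given $v$ and $h$, and $h\le\min\{D,v^2\}\le v\sqrt D$. Since $(2KD^2)^{\sqrt D}=d^{o(1)}$,
\[
W\le D\sum_{v\ge4}\Big((2KD^2)^{\sqrt D}d^{-\epsilon/2}\Big)^v\le d^{-2\epsilon+o(1)}.
\]
By~\eqref{eq:budget} and~\eqref{eq:psi}, $\E[\Psi^2]\le d^{-\epsilon/2+o(1)}$.

When the type of $i$ is revealed, use $\E[a_ig|\caF]^2\le\E[g^2|\caF]$. Averaging over $\caF$ with the Cauchy-Schwarz inequality yields $\E[a_ig]^2\le d^{-\epsilon/2+o(1)}\E[g^2]$, which proves~\eqref{eq:corr}.
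\end{pf}

\subsection{Lower Bound for All Adaptive Efficient Algorithms}
We assume the planted clique conjecture at every constant edge density, as in~\cite{hwx}. Only the following weak form is needed. Tests may be non-uniform and may toss coins of any bias.

\smallskip
\noindent\textbf{Planted clique conjecture.} \textit{Fix $\gamma\in(0,1/2]$ and $\delta>0$. Along no sequence $N\to\infty$ with $k\le N^{1/2-\delta}$ can polynomial-time tests distinguish $G(N,\gamma)$ from $G(N,\gamma)$ with a clique planted on $k$ random vertices, with both error probabilities tending to zero.}
\smallskip

Let $\varphi_q(L)$ be the infimum of the error probability over sequential tests for a uniform sign that use at most $L$ answers in expectation, each independently correct with probability $q$. By~\eqref{eq:info},
\begin{equation}\label{eq:phi}
\varphi_q(L)\ge\tfrac12-u\sqrt{L/2}.
\end{equation}

\begin{thm}\label{thm:pc}
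\textit{Assume the planted clique conjecture and fix $\epsilon\in(0,1)$. Let $d\to\infty$ with $m\ge d$, and consider any adaptive algorithm that runs in time $d^{O(1)}$ and uses $L$ queries per task.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $mL\le d^{3-\epsilon}$ and $\eta\ge d^{-\epsilon/20}$, then $P_e\ge\varphi_q(L)-o(1)$.
\item If $L\le d^{-\epsilon}L^*$ and $\theta,\eta\ge d^{-o(1)}$, then $P_e\ge\frac12-o(1)$.
\end{enumerate}}
\end{thm}

\begin{rem}
The optimal tests defining $\varphi_q$ are mixtures of sequential majority votes, which stop when one label leads by a fixed margin~\cite{ww}. Part (a) thus says that an efficient algorithm does no better than voting in a crowd with no specialists.

For example, take $p=0.9$, $q=1/2$, $m=d^{3/2}$ and $\eta=1/\ln d$. Exhaustive search has vanishing error with $O(d\ln d)$ queries per task. Polynomial-time algorithms cannot beat guessing with $d^{3/2-\epsilon}$ queries per task, and Algorithm 1 succeeds with $d^{3/2+o(1)}$.
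\end{rem}

The proof hides one type among the typeless vertices and simulates all other types, as~\cite{kvwx} does for partial colorings. The difficulty is that the algorithm may adaptively involve far more workers than a hard planted clique instance has vertices. The next lemma handles this. It maps vertices to random parents as in~\cite{hwx} and clones edges as in~\cite{bbh}.

In the \emph{hidden-set model}, each task and worker lies in a hidden set $S$ independently with probability $\rho$. Each task-worker pair can be queried once. The reply is an independent bit with law $P=\mathrm{Bern}(p)$ if both lie in $S$, and $Q=\mathrm{Bern}(q)$ otherwise.

\begin{lem}\label{lem:hash}
\textit{Fix $\sigma\in(0,1/10]$, and let $\rho\to0$ and $\Lambda\ge\rho^{-2-2\sigma}$. Consider an adaptive procedure that, whatever the replies,
\begin{itemize}[leftmargin=*]
\item runs in time $\rho^{-O(1)}$ and makes at most $\rho^{-4+3\sigma}$ queries,
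\item involves each vertex in at most $\rho^{-2+2\sigma}$ queries, and
\item outputs a set $X$ of at most $\Lambda$ tasks.
\end{itemize}
Under the planted clique conjecture, the probability of
\begin{equation}\label{eq:enrich}
\big|\,|X\cap S|-\rho|X|\,\big|>\rho^{1+\sigma}\Lambda
\end{equation}
cannot tend to one.}
\end{lem}

\begin{pf}
Suppose that it does. Set
\[
N=\lceil\rho^{-2+\sigma}\rceil,\quad k=\lceil3\rho N\rceil,\quad s=\lceil6/\sigma\rceil+1,
\]
and $\gamma=2^{-s^2}$. For small $\rho$, we have $k\le N^{1/2-\sigma/5}$. We construct a test for a planted $k$-clique in $G(2N,\gamma)$.

\textit{The test.} Split the vertices into fixed halves $V_1,V_2$. Give each pair in $V_1\times V_2$ a list of $s^2$ bits. Draw it from $P^{\otimes s^2}$ if the pair is an edge, and from $(Q^{\otimes s^2}-\gamma P^{\otimes s^2})/(1-\gamma)$ otherwise. The latter is a distribution because $q/p\ge1/2$ and $1-q\ge1-p$. Given the clique, if any, the lists are independent. Their law is $P^{\otimes s^2}$ inside the clique and $Q^{\otimes s^2}$ elsewhere.

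For every pair of integers $k_1,k_2\ge\rho N$ with $k_1+k_2=k$, run the following trial, starting from the beginning of the lists. Independently map each task $i$ to a parent $h(i)$, equal to each $x\in V_1$ with probability $\rho/k_1$ and undefined with the remaining probability. Map workers into $V_2$ in the same way, using $\rho/k_2$. Run the procedure. Answer $(i,j)$ with the next unused bit in the list of $(h(i),h(j))$, or with a fresh $Q$-bit if a parent is undefined.

Report a clique if some trial asks for more than $s^2$ bits from one list, or if in some trial there is an $x\in V_1$ with
\begin{equation}\label{eq:load}
\Big|\,|X\cap h^{-1}(x)|-\frac{\rho|X|}{k_1}\Big|>\frac{\rho^{1+\sigma}\Lambda}{k_1}.
\end{equation}
For the analysis, extend each list indefinitely with independent bits of the same law. This does not affect the decision.

\textit{With a clique.} With probability $1-o(1)$, one trial uses the true numbers $k_1,k_2$ of clique vertices in the two halves. In this trial, let $S$ be the set of vertices with a parent in the clique. The procedure then faces exactly the hidden-set model. By summing over the $k_1$ clique vertices in $V_1$, we see that~\eqref{eq:enrich} implies~\eqref{eq:load} for one of them. A clique is therefore reported with probability $1-o(1)$.

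\textit{Without a clique.} Within a trial, every reply is a fresh $Q$-bit. The query graph and $X$ are thus independent of $h$, despite adaptivity, and we condition on them. The graph has $E\le\rho^\sigma N^2$ edges and maximum degree at most $\rho^\sigma N$. By K\H{o}nig's theorem, any $s^2$ of its edges include a matching or a star with $s$ edges. A union bound over matchings and stars shows that some list is overused with probability at most
\[
E\,(E/N^2)^{s-1}+2E\rho^{\sigma(s-1)}\le3\rho^{-4+\sigma(s-1)}\le3\rho^2.
\]
Each $|X\cap h^{-1}(x)|$ is binomial with mean $\rho|X|/k_1\le\rho\Lambda/k_1$, and $\rho\Lambda/k_1\ge\rho^{-3\sigma}/8$. By Bernstein's inequality, \eqref{eq:load} has probability at most $2\exp(-\rho^{-\sigma}/24)$. There are $N$ choices of $x$ and at most $k=o(1/\rho)$ trials, so a clique is reported with probability $o(1)$. This contradicts the conjecture.
\end{pf}

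\begin{pf}[Proof of Theorem~\ref{thm:pc}]
We may assume that the bounds on time and queries hold for every sequence of answers, by halting the algorithm when it would exceed them.

For (a), let $f$ be an efficiently computable $[0,1]$-valued function, and define
\[
f_z=\frac1m\sum_{i=1}^m\E\big[f\big(|\caN_i|,\ind(\hat a_i\ne a_i)\big)\,\big|\,t_i=z\big].
\]
By symmetry, $f_1=\dots=f_d$. We first prove that
\begin{equation}\label{eq:same}
f_1-f_0\to0.
\end{equation}

\textit{Step 1: Simulation.} Put $\sigma=\epsilon/10$, $\rho=\pi/(\eta+\pi)$ and $\Delta=d^{2-\epsilon/2}$. Then $d^{1-\sigma/2}\le1/\rho\le d+1$.

Draw the labels. Declare each task and worker \emph{hidden} with probability $\eta+\pi$, and otherwise give it a uniform type in $\{2,\dots,d\}$. Identify the hidden ones with vertices of the hidden-set model, regarding those in $S$ as type $1$ and the others as type $0$. The types then have the correct law.

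Run the labeling algorithm. A query with a non-hidden end can be answered with the correct law without knowing $S$. Forward a query between hidden vertices to the hidden-set model if it is among the first $\Delta$ queries of both ends, and give the correct label exactly when the reply is $1$. Answer other queries between hidden vertices correctly with probability $q$. At the end, put each hidden task $i$ into $X$ with probability $f(|\caN_i|,\ind(\hat a_i\ne a_i))$.

This simulation can be coupled with a true run having the same types. They agree unless some vertex of type $1$ takes part in more than $\Delta$ queries in the true run. At most $2d^{1-\epsilon/2}$ vertices exceed $\Delta$. By the symmetry of the $d$ types in the true run, the expected number of them with type $1$ is at most $2d^{-\epsilon/2}$. The runs therefore differ with probability $o(1)$.

\textit{Step 2: Amplification.} Let $Y=|X\cap S|-\rho|X|$ and $\mu=m\rho\eta=m\pi(1-\rho)\ge1/4$. In the true run, $\E Y=\mu(f_1-f_0)$. Let $m_z$ be the number of tasks of type $z$. In both runs, $Y$ lies in $[-\rho m_0,(1-\rho)m_1]$. The length $U$ of this interval is a sum of independent $[0,1]$-valued variables, with $\E U=2\mu$. Hence $\E U^2\le4\mu^2+2\mu\le12\mu^2$. By the Cauchy-Schwarz inequality, the simulation satisfies
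\[
\E Y=\mu(f_1-f_0+o(1)),\qquad \E Y^2\le12\mu^2.
\]

Run $R=\lceil d^{1+4\sigma}\rceil$ independent simulations on disjoint vertex sets, and output the union of their sets $X$. With $\Lambda=Rm$, the hypotheses of Lemma~\ref{lem:hash} hold for large $d$:
\begin{gather*}
Rd^{3-\epsilon}\le2d^{4-6\sigma}\le\rho^{-4+3\sigma},\qquad
\Delta=d^{2-5\sigma}\le\rho^{-2+2\sigma},\\
\Lambda\ge d^{2+4\sigma}\ge\rho^{-2-2\sigma}.
\end{gather*}
Suppose $|f_1-f_0|\ge c>0$ along a subsequence. By Chebyshev's inequality, the sum of the $R$ copies of $Y$ has absolute value at least $cR\mu/2=c\eta\rho\Lambda/2$ with probability $1-o(1)$. Since $\rho^\sigma=o(\eta)$, this contradicts Lemma~\ref{lem:hash} and proves~\eqref{eq:same}.

\textit{Step 3: Comparison with voting.} Choose $i$ uniformly and condition on $t_i=0$. The answers to task $i$ are independently correct with probability $q$, and the rest of the crowd can be simulated without $a_i$. The algorithm thus induces a sequential test for $a_i$, using $T=|\caN_i|$ answers.

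By~\eqref{eq:same}, $f_0$ is within $o(1)$ of the unconditional mean $\eta f_0+(1-\eta)f_1$. Fix $C\ge1$. Taking $f$ to be the error indicator shows that the test has error $P_e+o(1)$. Taking $f=\min\{|\caN_i|/(CL),1\}$ shows that $\E\min\{T,CL\}\le(1+o(1))L$.

Stop the test and guess if it asks for more than $CL$ answers. This adds at most $1/C+o(1)$ to its error. Skipping the test with probability $o(1)$ then reduces the expected number of answers to at most $L$. Hence $\varphi_q(L)\le P_e+1/C+o(1)$ for every $C$, which proves (a).

For (b), note that $u^2L\le L/\Lmv\le d^{-\epsilon}$. If $L^*>\Lor$, then $mL\le d^{3-\epsilon}/\theta^4\le d^{3-\epsilon/2}$, and (a) and~\eqref{eq:phi} give the claim.

Otherwise $L\le d^{1-\epsilon}/\theta^2=o(d)$. Couple the true run with one in which task $i$ is made typeless. They agree until $i$ is given to a worker of the matching type. The queries of the modified run are independent of $t_i$, so this happens within the first $CL$ queries about $i$ with probability at most $CL/d$. By~\eqref{eq:phi},
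\[
\pr(\hat a_i=a_i,\ |\caN_i|\le CL)\le\tfrac12+u\sqrt{CL/2}+CL/d.
\]
At most a $1/C$ fraction of the tasks have $|\caN_i|>CL$. Letting $d\to\infty$ and then $C\to\infty$ completes the proof.
\end{pf}

\begin{rem}
The lists in Lemma~\ref{lem:hash} only require $\gamma\le(q/p)^{s^2}$. If $p-q\to0$, Theorem~\ref{thm:pc} therefore needs the conjecture only at the classical density $\gamma=1/2$.
\end{rem}

\section{Conclusions}
We showed that labeling in the $d$-type specialization model is possible in polynomial time with about $L^*$ queries per task, where $L^*$ is $d^3/(\theta^4m)$ clipped to the interval $[\Lor,\Lmv]$. Up to factors $d^{o(1)}$ and logarithms of $1/\theta$, this is optimal for low-degree estimators under any fixed assignment. Under the planted clique conjecture, it is also optimal among all adaptive polynomial-time algorithms, provided that $m\ge d$, $p-q\ge d^{-o(1)}$ and a $d^{-o(1)}$ fraction of the workers and tasks are typeless. We have not proved a matching adaptive lower bound for $\eta=0$ or for polynomially small $p-q$, and both cases remain open.

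\end{document}
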